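# The Price of Grokking: Data and Time on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking is commonly explained by norm minimization: once a network has memorized its data, weight decay moves it to a solution of small norm, and that solution generalizes. This explanation does not say how long the move takes. We study the question for addition modulo a prime $p$, learned from $n$ random entries of the table. First, we prove that the critical data size for low-degree learners is $p^{3/2}$. With $p^{3/2-\epsilon}$ examples, every symmetric learner whose predictions have degree up to $p^{\Omega(\epsilon)}$ in the data has trivial test loss. With $p^{3/2+\epsilon}$ examples, constant degree suffices. Second, we analyze the post-memorization dynamics of an infinitely wide two-layer sinusoidal network, with noise of temperature $\tau$. From random initialization it fits the data at all times, and it eventually generalizes from as few as $p\log^2p$ examples. Over a polynomial range of temperatures we prove matching bounds on the delay: it is $\exp(\Theta(\tau p^3/n^2))$. Norm minimization can therefore generalize from nearly linear data and still need stretched-exponential time to do so.

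## 1 Introduction

Power et al. (2022) found that networks trained on part of a modular addition table generalize long after they fit it. They also found that the delay grows very quickly as the training set shrinks.

The first observation now has a geometric explanation. Musat (2025) and Boursier et al. (2025) describe post-memorization training as descent of the weight norm along the zero-loss set. Musat also reduces this motion to a cost function for the first layer alone, and shows by simulation that descending it reproduces grokking.

The second observation is less understood. Varma et al. (2023) locate a critical data size at the point where generalizing becomes cheaper in norm than memorizing. Such a comparison tells us which solution is better. It does not tell us whether training can reach that solution in reasonable time. This paper shows that the two questions have different answers.

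## 2 Our Contributions

We address two questions.

**Q1.** How many examples does a computationally limited learner need?

**Q2.** How does the delay of norm minimization depend on the number of examples?

Section 4 answers **Q1** in the low-degree polynomial model. The threshold is $n=p^{3/2\pm o(1)}$. The lower bound holds for every architecture that treats tokens as arbitrary symbols, and it allows feature learning.

Section 5 answers **Q2** for noisy descent of Musat's first-layer cost. We follow the nonlinear dynamics from initialization to generalization and determine the logarithm of the delay up to a constant factor. The upper bound holds in a wider range of temperatures. It gives time $2p\exp(O(p^2/n))$, which is polynomial when a fraction $1/\log p$ of the table is observed.

**Closest Work.** Mohamadi et al. (2024) prove that equivariant kernel methods need $\Omega(p^2)$ examples, and that large-margin quadratic networks need only $\tilde O(p^{5/3})$. Near-linear sample sizes suffice for empirical risk minimization over sine networks (Huang and Li, 2025) and for the stability of generalizing features (Tian, 2025). Morwani et al. (2024) and He et al. (2026) explain Fourier features on the full table. Lyu et al. (2024) and Xu et al. (2026) prove delays that are set by the weight decay coefficient. Rubin et al. (2024) use statistical physics to describe grokking as a first-order transition, and Section 5 is a rigorous dynamical instance of their picture. We know of no earlier polynomially superlinear sample lower bound for this task beyond kernel methods, and of no matching bounds on its delay in terms of $n$.

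**Borrowed Ideas.** The exponent $3/2$, and the pairing of equations that attains it, are familiar from random 3-XOR and tensor completion (Schoenebeck, 2008; Barak and Moitra, 2016). We use the estimation framework of Schramm and Wein (2022) and the dual certificates of Sohn and Wein (2025). The new difficulty is that the hidden labeling is a bijection and itself determines which equations can be observed. Entropic barriers for Langevin dynamics appear in Ben Arous et al. (2020). Our dynamical proofs also use Rényi estimates, as in Vempala and Wibisono (2019), and approximate stationarity without mixing, as in K. Liu et al. (2024).

## 3 Intuitions from Toy Models

The two calculations in this section are heuristic and are not used in the proofs. Let $q=n/p^2$ be the observed fraction of the table.

### 3.1 Deducing One Sum from Five

Suppose the data show that $a+b'=a'+b$ and $a+b''=a''+b$. Then $a'+b''=a''+b'$, so a fifth example reveals an unseen sum. Z. Liu et al. (2022) study deductions of this kind.

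A test pair has about $p^2$ such deductions, and each is available with probability $q^5$. A deduction that uses $m$ examples has at most $(m-1)/2$ free parameters. The expected number of a given shape is then about $p^{-1/2}(q\sqrt p)^m$. Longer deductions help when $q\sqrt p\gg1$, that is, when $n\gg p^{3/2}$.

### 3.2 One Neuron Against the Noise

Let a neuron's embeddings have correlation $m$ with a Fourier mode. This costs entropy $2pm^2$. The neuron multiplies two embeddings, and the norm it saves is quadratic in its output, so at temperature $\tau$ it gains $m^4n^2/(\tau p)$. Its free energy is
$$2pm^2-\frac{n^2}{\tau p}\,m^4 .$$
Full alignment is favorable once $n\gg p\sqrt\tau$. To reach it, the neuron must cross a barrier of height $\tau p^3/n^2$.

## 4 The Critical Data Size

### 4.1 Dataset

Let $p$ be an odd prime. An entry $e=(a,b)\in\mathbb Z_p^2$ has label $c(e)=a+b$ and one-hot target $\mathbf 1_{c(e)}\in\mathbb R^p$. The training set $S$ contains each entry independently with probability $q=n/p^2$, where $p\le n\le p^2/2$. We write $k=n/p$, and $S_c$ for the training entries with label $c$.

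The training tensor has $\mathsf Y_{abc}=1$ if $(a,b)\in S_c$, and is zero otherwise. Limits are taken as $p\to\infty$. The letter $C$ denotes a constant that may change between lines.

### 4.2 Theoretical Setup

A learner maps $\mathsf Y$ and an independent random seed to predictions $f(e)\in\mathbb R^p$.

**Definition 4.1 (Symmetry).** A learner is *symmetric* if renaming the operands by one permutation and the answers by another renames its predictions in the same way, in distribution.

This holds for gradient training from i.i.d. embedding and unembedding matrices, whether or not the two operands share an embedding.

**Definition 4.2 (Degree).** A learner has *degree $D$* if, for every seed, each predicted coordinate is a polynomial of degree at most $D$ in $\mathsf Y$.

The test loss is
$$\mathcal L_{\rm test}=p^{-2}\sum_e\mathbb E\big[\|f(e)-\mathbf 1_{c(e)}\|^2\,\big|\,e\notin S\big].$$
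Predicting zero gives loss $1$.

### 4.3 Below the Threshold

**Theorem 4.3 (Low-Degree Barrier).** *There are absolute constants $\kappa,C>0$ such that every symmetric learner of degree $1\le D\le\kappa\,(p^3/n^2)^{1/10}$ satisfies*
$$\mathcal L_{\rm test}\ge1-Cn/p^2 .$$

*Proof sketch.* We expand the conditional probability of a label into contributions from small sets of examples. Each contribution is a rational function of $1/p$, and a rank inequality forces it to vanish to high order at zero. This offsets the number of sets with a given shape. The full proof is in Appendix A. ∎

A gain of order $n/p^2$ is already obtained by looking up $b+a$ when asked for $a+b$. Up to a constant factor, no learner in this class gains more.

**Remark 4.4.** Suppose a network is a polynomial of degree $\nu$ in its parameters. Its squared-loss gradient has degree $2\nu-1$ in the parameters and degree one in $\mathsf Y$. After $t$ steps, its predictions have degree at most $(2\nu)^{t+1}$. For $n=p^{3/2-\epsilon}$, symmetric training therefore needs $\Omega(\epsilon\log p/\log 2\nu)$ steps. This holds at every width and for every data-independent choice of step sizes, momentum, weight decay and additive noise.

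### 4.4 Above the Threshold

**Theorem 4.5 (Matching Learner).** *For every fixed $\epsilon\in(0,1/2)$ and every $n\ge p^{3/2+\epsilon}$, there is a symmetric learner of degree $O(1/\epsilon)$ with $\mathcal L_{\rm test}=o(1)$.*

*Proof sketch.* Two examples with a common operand show that $a-a'=c-c'$. For each difference, these relations form an expander. The learner counts short walks in it. The full proof is in Appendix B. ∎

## 5 Post-Memorization Dynamics

### 5.1 Architecture

Consider a two-layer network with concatenated one-hot inputs and sinusoidal activations. A neuron is a vector of angles $w=(x,y)\in\mathbb T^{2p}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. It supplies two hidden units, the real and imaginary parts of
$$\sigma_e(w)=\exp\big(\mathrm i(x_a+y_b)\big),\qquad e=(a,b).$$
The embeddings lie on unit circles and have constant norm, so weight decay acts on the second layer $W$.

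With $h$ neurons, let $H$ be the matrix of hidden activations on $S$, scaled by $h^{-1/2}$. Let $Y$ be the matrix of targets. Following Musat (2025), we keep the second layer optimal. The remaining cost is
$$\mathcal R=\min_W\big(\lambda^{-1}\|HW-Y\|_F^2+\|W\|_F^2\big)=\operatorname{Tr}\big(Y^\top(HH^\top+\lambda I)^{-1}Y\big).$$
The neurons start independent and uniform, and follow
$$dw_j=-(h/\tau)\nabla_{w_j}\mathcal R\,dt+\sqrt2\,dB_j .$$

### 5.2 Theoretical Setup

We work in the limit $h\to\infty$, as in Mei et al. (2018) and Takakura and Suzuki (2024). Integrals are with respect to the uniform probability measure on $\mathbb T^{2p}$. For a density $\rho$ of neurons, put
$$K(e,e')=\operatorname{Re}\int\sigma_e\overline{\sigma_{e'}}\,\rho,\qquad G=(K|_{S\times S}+\lambda I)^{-1}Y,\qquad f(e)=\sum_{e'\in S}K(e,e')G_{e'} .$$
Then $\mathcal R(\rho)=\operatorname{Tr}(Y^\top G)$, and the dynamics become
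$$\partial_t\rho=\Delta\rho-\operatorname{div}(\rho\nabla V),\qquad V(w)=\frac1\tau\Big\|\sum_{e\in S}\sigma_e(w)G_e\Big\|^2,\qquad\rho_0=1. \tag{1}$$
The drift is smooth in $w$ and Lipschitz in $\rho$. Hence (1) has a unique global solution, obtained by fixed-point iteration, and it is the limit of the finite networks on bounded time intervals (Sznitman, 1991). The solution is smooth and positive.

We measure the error on the whole table, and name the barrier height from Section 3.2:
$$\operatorname{Err}(t)=p^{-2}\sum_e\|f_t(e)-\mathbf 1_{c(e)}\|,\qquad\Lambda=\frac{\tau p^3}{n^2}=\frac{\tau p}{k^2}.$$
The weight decay $\lambda\in(0,1]$ is fixed and may be arbitrarily small.

### 5.3 The Length of the Delay

**Theorem 5.1 (Generalization).** *Fix $\epsilon>0$. There is $C=C(\lambda,\epsilon)$ with the following property. If $k\ge\log^2p$ and $k\le\tau\le k^2/\log p$, then with probability $1-o(1)$ over $S$, the mean squared training error is at most $\lambda$ for all $t\ge0$, and*
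$$\operatorname{Err}(t)\le\epsilon\qquad\text{for all }t\ge2p\exp(C\Lambda).$$

*Proof sketch.* While the norm is comparable to that of memorization, we show that free energy is dissipated at rate at least $\exp(-C\Lambda)$. The norm must therefore fall, and a small norm implies generalization. The full proof is in Appendices C and D. ∎

Taking $\tau=k$ gives the time bound $2p\exp(Cp^2/n)$ for every $n\ge p\log^2p$.

**Theorem 5.2 (Plateau).** *There is $\kappa=\kappa(\lambda)>0$ with the following property. If $n\le p^2/\log^2p$ and $k^{3/2}\log^2p\le\tau\le k^2/\log p$, then with probability $1-o(1)$ over $S$,*
$$\sup_{t\le\exp(\kappa\Lambda)}\ p^{-2}\sum_e\|f_t(e)\|=o(1).$$

*Proof sketch.* We cap $V$ below the barrier. The capped dynamics stay close to uniform in Rényi divergence forever, however the second layer changes. They rarely feel the cap, so the true dynamics follow them for exponentially long. The full proof is in Appendix E. ∎

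Under these conditions $\Lambda\ge\sqrt p$, and the two theorems combine.

**Corollary 5.3 (Delay Law).** *Under the conditions of Theorem 5.2, fix $\epsilon\in(0,1)$ and let $T$ be the first time at which $\operatorname{Err}\le\epsilon$. With probability $1-o(1)$,*
$$\log T=\Theta\!\left(\frac{\tau p^3}{n^2}\right).$$

**Remark 5.4.** At a fixed temperature, the law covers $p\tau^{1/2}\ll n\ll\min(p\tau^{2/3},p^2)$, up to logarithmic factors. Every $n=p^\gamma$ with $1<\gamma<2$ is covered by a polynomial range of temperatures. Since $\lambda$ is constant, the delay does not come from weak regularization.

## 6 Conclusion

Noisy norm minimization learns modular addition from nearly $p$ examples, while low-degree learners need $p^{3/2}$. For the dynamics we studied, the cost of scarce data is a plateau whose logarithmic length grows as $n^{-2}$. A theory of the critical data size must therefore account for time as well as norm.

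**Limitations.** Theorem 4.3 concerns polynomial learners and squared loss. It does not constrain algebraic algorithms such as Gaussian elimination, and the exponent $1/10$ is not optimized. Section 5 uses infinite width, sinusoidal activations, noise and an optimal second layer. Its plateau concerns the size of the outputs, not their arg max. We have not proved the plateau below $\tau=k^{3/2}\log^2p$, or for noiseless ReLU training.

## A Proof of Theorem 4.3 (Low-Degree Barrier)

Treat operand tokens and answer tokens as disjoint sets. By symmetry, we may assign their values through independent uniform bijections $X$ and $Z$ onto $\mathbb F_p$. A triple $t=(a,b,c)$ has the linear form $\ell_t=X_a+X_b-Z_c$. We can write $\mathsf Y_t=B_t\mathbf 1[\ell_t=0]$, with independent $B_t\sim\mathrm{Bernoulli}(q)$. Ranks and spans of triples refer to their forms over $\mathbb F_p$.

Fix the seed and a triple $t_0=(a_0,b_0,c_0)$ with $a_0\ne b_0$. Let $T=\mathbf 1[\ell_{t_0}=0]$. Conditioning on $(a_0,b_0)\notin S$ sets the entries over that pair to zero, and leaves the joint law of $X$, $Z$ and the other entries unchanged. The sets $\alpha,\gamma$ below consist of triples over other pairs.

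Let $\mathbf 1_\gamma$ indicate that all forms in $\gamma$ vanish, and let $P(\gamma)=\mathbb E\mathbf 1_\gamma$. Call $\gamma$ *feasible* if $P(\gamma)>0$. For feasible sets define
$$\phi(\alpha)=\mathbb E[T\mid\mathbf 1_\alpha=1],\qquad\mu(\gamma)=\sum_{\alpha\subseteq\gamma}(-1)^{|\gamma\setminus\alpha|}\phi(\alpha).$$
We first bound $\mu$.

**Lemma A.1.** *Consider $m$ triples, possibly repeated, each in the span of the others. If they form $J$ connected components, their solution space on the tokens they contain has dimension at most $m/2+J$.*

*Proof.* It suffices to treat one component, which we build in stages. Let $A$ be the triples already added. Choose $t\notin A$, sharing a token with $A$ if $A\neq\varnothing$. Choose a minimal set $E'$ of other new triples with $\ell_t\in\operatorname{span}(A\cup E')$. Add $E=E'\cup\{t\}$, and put $j=|E|$.

By minimality, the rank rises by exactly $j-1$, and a combination of the forms in $E$ with all coefficients nonzero lies in $\operatorname{span}A$. Each new token cancels in this combination. It therefore occupies at least two of the $3j$ positions in $E$.

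At the first stage, the dimension is at most $3j/2-(j-1)=j/2+1$. At later stages, at least one position holds an old token. If exactly one did, the combination would be a nonzero multiple of a single variable. This is impossible, because every $\ell_t$ vanishes at $X\equiv1$, $Z\equiv2$. So the dimension rises by at most $(3j-2)/2-(j-1)=j/2$. ∎

**Lemma A.2.** *Let $\gamma$ be feasible with $m\ge1$ triples, where $72m^2\le p$. Let $d$ be the dimension of its solution space on the tokens of $\gamma\cup\{t_0\}$. Then*
$$\mu(\gamma)^2\le4^{m+1}(72m^2)^{(3m+3)/2}\,p^{(m+3)/2-d}.$$

*Proof.* *Part I: a rational function.* There are $v\le6m$ tokens. Let $\mathcal C$ contain the collision forms $X_a-X_{a'}$ and $Z_c-Z_{c'}$, one for each unordered pair of distinct tokens of the same type. Then $|\mathcal C|\le v^2/2$. The values of the tokens are uniform on $\mathbb F_p^v$, conditioned on no collision form vanishing.

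Write $\operatorname{rk}_\alpha F=\operatorname{rank}(\alpha\cup F)-\operatorname{rank}\alpha$. By inclusion–exclusion, for $\alpha\subseteq\gamma$ we have $\phi(\alpha)=N_\alpha(1/p)/Q_\alpha(1/p)$, where
$$Q_\alpha(z)=\sum_{F\subseteq\mathcal C}(-1)^{|F|}z^{\operatorname{rk}_\alpha F},\qquad N_\alpha(z)=\sum_{F\subseteq\mathcal C}(-1)^{|F|}z^{\operatorname{rk}_\alpha(F\cup t_0)}=z^{\operatorname{rk}_\alpha t_0}Q_{\alpha\cup t_0}(z).$$

For any family of $L$ vectors, the coefficient of $z^j$ in $\sum_F(-1)^{|F|}z^{\operatorname{rank}F}$ is at most $\binom Lj$ in absolute value. Indeed, the polynomial vanishes if some vector is zero. Otherwise it equals the polynomial with one vector deleted, minus $z$ times the polynomial in the quotient by that vector, and we use induction.

By feasibility, no collision form lies in $\operatorname{span}\gamma$, so $Q_\alpha(0)=1$. On the disc $|z|\le1/(72m^2)$ we obtain $|Q_\alpha-1|\le\mathrm e^{1/4}-1$ and $|N_\alpha|\le\mathrm e^{1/4}$. Hence
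$$M(z)=\sum_{\alpha\subseteq\gamma}(-1)^{|\gamma\setminus\alpha|}N_\alpha(z)/Q_\alpha(z)$$
is analytic and bounded by $2^{m+1}$ there. We may assume $M\not\equiv0$. If $M$ vanishes to order exactly $r$ at zero, the Schwarz lemma gives
$$\mu(\gamma)^2=M(1/p)^2\le4^{m+1}(72m^2/p)^{2r}. \tag{2}$$

*Part II: the order of vanishing.* Expand $N_\alpha/Q_\alpha=\sum_jN_\alpha(1-Q_\alpha)^j$. The terms are indexed by tuples $(F_0,\dots,F_j)$ of subsets of $\mathcal C$, with $F_1,\dots,F_j$ nonempty. Each has a sign independent of $\alpha$ and the exponent
$$r_\alpha=\operatorname{rk}_\alpha(F_0\cup t_0)+\sum_{i\ge1}\operatorname{rk}_\alpha F_i\ \ge j.$$
Since the coefficient of $z^r$ in $M$ is nonzero, some tuple has $\sum_\alpha(-1)^{|\gamma\setminus\alpha|}\mathbf 1[r_\alpha=r]\ne0$. Fix this tuple. Put $F=\bigcup_iF_i$ and $r_0=\operatorname{rk}_\gamma(F\cup t_0)$. Submodularity of rank gives $r_0\le r$.

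The function $\alpha\mapsto r_\alpha$ depends on every $t\in\gamma$, since otherwise the alternating sum would cancel. This has two consequences.

1. Every $t\in\gamma$ lies in the span of $(\gamma\setminus t)\cup F\cup t_0$. Otherwise adding $t$ raises both ranks in each $\operatorname{rk}_\alpha$ by one.
2. Every connected component of the hypergraph $\gamma\cup F\cup t_0$ contains $t_0$ or an element of $F$. Otherwise, as rank is additive over components, its triples do not affect $r_\alpha$.

Merge the tokens joined by $F$. The $m+1$ triples now have a solution space of dimension $d-r_0$. Let $J$ be their number of components. Each component without $t_0$ contained a collision form, so it contributes at least one to $r_0$.

If $t_0\in\operatorname{span}\gamma$, then $J\le r_0+1$, and Lemma A.1 gives $d-r_0\le(m+1)/2+r_0+1$. Otherwise the component of $t_0$ also contributes, so $J\le r_0$. We then list $t_0$ twice, and Lemma A.1 gives $d-r_0\le(m+2)/2+r_0$. In both cases
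$$2r\ge\max\{0,\ d-(m+3)/2\}.$$
Finally $d\le2m+3$, because each triple adds at most two dimensions to the three of the root tokens. Substituting in (2) proves the lemma. ∎

*Proof of Theorem 4.3.* For small $\kappa$ we have $72D^2\le p$. Summing over feasible $\gamma$ with $|\gamma|\le D$, define
$$U=\sum_\gamma\mu(\gamma)\,\mathbf 1_\gamma\prod_{t\in\gamma}\frac{B_t-q}{1-q}.$$
For feasible $\alpha$ with $|\alpha|\le D$, the monomial $\mathsf Y^\alpha=\prod_{t\in\alpha}\mathsf Y_t$ satisfies
$$\mathbb E[U\mathsf Y^\alpha]=q^{|\alpha|}P(\alpha)\sum_{\gamma\subseteq\alpha}\mu(\gamma)=q^{|\alpha|}P(\alpha)\phi(\alpha)=\mathbb E[T\mathsf Y^\alpha].$$
Infeasible monomials vanish. So every polynomial $g$ of degree at most $D$ has
$$\mathbb E(g-T)^2=\mathbb Eg^2-2\mathbb E[gU]+1/p\ \ge\ 1/p-\mathbb EU^2 . \tag{3}$$
By orthogonality in the variables $B_t$,
$$\mathbb EU^2\le\sum_\gamma(2q)^{|\gamma|}P(\gamma)\mu(\gamma)^2 .$$

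Group the sets $\gamma$ by shape, meaning isomorphism class with $a_0,b_0,c_0$ fixed. Every shape with $m$ triples fits on $2m+2$ operands and $m+1$ answers. There are thus at most $\binom{4(m+1)^3}{m}\le(88m^2)^m$ shapes.

Let a shape have $v_1$ operands and $v_2$ answers, including the roots, and write $(p)_j$ for the falling factorial. The shape has at most $(p-2)_{v_1-2}(p-1)_{v_2-1}$ copies, each with $P(\gamma)\le p^d/((p)_{v_1}(p)_{v_2})$. Their probabilities sum to at most $2p^{d-3}$.

Since $\mu(\varnothing)=1/p$, Lemma A.2 gives
$$p\,\mathbb EU^2\le\frac1p+\frac1{\sqrt p}\sum_{m=1}^D\big(C_0m^5q\sqrt p\big)^m$$
for an absolute constant $C_0$. Choose $\kappa$ so that $C_0D^5q\sqrt p\le1/2$. The sum is then at most $C_0q\sqrt p\sum_m m^52^{1-m}$, so $p\,\mathbb EU^2\le1/p+Cq$.

Now sum (3) over $c_0$, and average over the seed and the pair. Pairs with $a_0=b_0$ make up a fraction $1/p\le q$, so the theorem follows. ∎

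## B Proof of Theorem 4.5 (Matching Learner)

For $a\ne a'$ and $c\ne c'$, define
$$N_{(a,a'),(c,c')}=\frac1{pq^2}\sum_b\mathsf Y_{abc}\mathsf Y_{a'bc'} .$$
With $j=\lceil2/\epsilon\rceil$, the learner is
$$f_c(a,b)=\frac1q\sum_{a'\ne a,\ c'\ne c}\mathsf Y_{a'bc'}\,\big[(NN^\top)^jN\big]_{(a,a'),(c,c')}.$$
It is symmetric and has degree $4j+3$.

The matrix $N$ splits into $p\times p$ blocks indexed by $a-a'=c-c'\neq0$. Hence $f_c(a,b)=0$ unless $c=a+b$. Write a block as $\Pi+E$, where all entries of $\Pi$ equal $1/p$. Then $pq^2E$ is a sum over $b$ of independent centered matrices, each a permutation matrix times a diagonal matrix. They have norm at most one, and both of their matrix variances sum to norm at most $pq^2$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr(\|E\|>\eta)\le2p\exp(-\eta^2pq^2/3)\qquad(0<\eta\le1).$$

Take $\eta=p^{-\epsilon/2}$. Within any row or column of a block, the entries are independent. By the bound above and Chernoff's inequality, the following hold outside an event of probability $\exp(-p^{\Omega(\epsilon)})$.

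- In every block, $\|E\|\le\eta$.
- All row and column sums of $E$ lie in $[-\eta,\eta]$, so its absolute row and column sums are at most $3$.
- Every $b$ is the second operand of $(1\pm\eta)qp$ examples.

Expand a block of $(NN^\top)^jN$. The term with only $\Pi$ has entries $1/p$. The term with no $\Pi$ has entries at most $\eta^{2j+1}\le p^{-2}$. Every other term contains $\Pi$ next to $E$ or $E^\top$, so its entries are at most $3^{2j}\eta/p$. Therefore $f_{a+b}(a,b)=1+O(\eta)$ for every pair.

On the exceptional event, $f$ is bounded by a fixed power of $p$. Conditioning on $e\notin S$ at most doubles the expected loss. ∎

## C Basic Properties of the Dynamics

Write $\mathbb P$ for the uniform measure on the torus. We use the logarithmic Sobolev inequality (Émery and Yukich, 1987, with tensorization):
$$\int\varphi^2\log\frac{\varphi^2}{\int\varphi^2}\le2\int\|\nabla\varphi\|^2. \tag{4}$$
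It implies that $\mathbb P(\operatorname{dist}(w,\Omega)^2>Cs)\le\mathrm e^{-s}$ whenever $\mathbb P(\Omega)\ge1/2$ and $s\ge1$ (Ledoux, 2001).

For $M>0$, let $\chi_M$ be a smooth cutoff with $\chi_M(v)=v$ on $[0,M]$, constant on $[2M,\infty)$, with $0\le\chi_M'\le1$ and $|\chi_M''|\le2/M$.

**The sample.** Both theorems have $k\ge\log^2p$. With probability $1-o(1)$, each row, column and label class of the table contains at most $2k$ examples, so $|S|\le2n$. With probability $1-o(1)$ we also have
$$|S\cap(A\times B)|\le2q|A||B|+2p\qquad\text{for all }A,B\subseteq\mathbb Z_p. \tag{5}$$
Indeed, by Chernoff's inequality each of the $4^p$ cases fails with probability at most $\mathrm e^{-2p}$. We assume these properties from now on, and take $p$ large.

**Dissipation.** The first variation of $\mathcal R/\tau$ is $-V$. Define
$$\mathcal F=\mathcal R/\tau+\int\rho\log\rho,\qquad\mathcal I=\int\|\nabla(\log\rho-V)\|^2\rho .$$
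Then $d\mathcal F/dt=-\mathcal I$ along (1). At time zero $K$ is the identity, so
$$\mathcal R(\rho_t)\le\tau\mathcal F(\rho_t)\le\tau\mathcal F(\rho_0)\le|S|.$$
The total squared training error is $\lambda^2\|G\|_F^2\le\lambda\mathcal R\le\lambda|S|$. This proves the first claim of Theorem 5.1.

**A symmetry.** The shift $x_a\mapsto x_a+2\pi a/p$, $y_b\mapsto y_b+2\pi b/p$ multiplies $\sigma_e$ by $\exp(2\pi\mathrm i\,c(e)/p)$. If $\rho$ is invariant under it, then $K(e,e')=0$ whenever $c(e)\ne c(e')$. In that case $G_e=g_e\mathbf 1_{c(e)}$, where $g|_{S_c}=(K|_{S_c\times S_c}+\lambda I)^{-1}\mathbf 1$, and
$$V=\|u\|^2/\tau,\qquad u_c(w)=\sum_{e\in S_c}g_e\sigma_e(w).$$
This potential is again invariant. The fixed-point iteration for (1) therefore preserves invariance, and every $\rho_t$ is invariant.

Consequently $f(e)=F(e)\mathbf 1_{c(e)}$, with $F(e)=\operatorname{Re}\int\sigma_e\overline{u_{c(e)}}\,\rho$. From the formula for $g$,
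$$\sum_{e\in S_c}g_e^2\le\frac{2k}{\lambda^2},\qquad\int|u_c|^2\rho\le\frac{2k}\lambda,\qquad\int\|u\|^2\rho\le\sum_{e\in S}g_e=\mathcal R\le2n. \tag{6}$$

Distinct entries with the same label differ in both operands. So every nonconstant term $\sigma_e\overline{\sigma_{e'}}$ in $V$ has Laplace eigenvalue $-4$, and
$$-\Delta V=4\Big(V-\int V\Big)\le4V. \tag{7}$$

## D Proof of Theorem 5.1 (Generalization)

Fix a small constant $\delta>0$.

**Lemma D.1 (Dissipation Continues).** *There is $C=C(\lambda,\delta)$ such that $\mathcal I>\exp(-C\Lambda)$ at every time with $\mathcal R\ge\delta n$.*

*Proof.* *Part I: test directions.* Write $\xi_a=\mathrm e^{\mathrm ix_a}$ and $\zeta_b=\mathrm e^{\mathrm iy_b}$. Define the bilinear map $\Gamma(\xi,\zeta)_c=\tau^{-1/2}\sum_{(a,b)\in S_c}g_{ab}\xi_a\zeta_b$, and set
$$V=\|\Gamma(\xi,\zeta)\|^2,\qquad V_1=\|\Gamma(\mathbf 1,\zeta)\|^2,\qquad V_2=\|\Gamma(\mathbf 1,\mathbf 1)\|^2 .$$
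By Cauchy–Schwarz and (6), the constant $V_2$ is at least $\mathcal R^2/(\tau p)\ge\delta^2p^2/\Lambda$. Also $\|\Gamma\|^2\le V_{\max}:=4p^2/(\lambda^2\Lambda)$ on unimodular arguments.

Consider the vector fields $L_1=\sum_a\cos x_a\,\partial_{x_a}$ and $L_2=\sum_a\sin x_a\,\partial_{x_a}$, and let $\mathcal D_x=L_1^2+L_2^2$. Define $\mathcal D_y$ in the same way. Direct computation gives
$$(L_1+\mathrm iL_2)\xi_a=\mathrm i\xi_a^2,\qquad(L_1-\mathrm iL_2)\xi_a=\mathrm i,\qquad\mathcal D_x\xi_a=-\xi_a,\qquad\sum_jL_j(\operatorname{div}L_j)=-p.$$
Hence $\mathcal D_xV=V_1+\|\Gamma(\xi^2,\zeta)\|^2-2V$. Together with the same identity in $y$, this gives
$$\mathcal D_xV\ge V_1-2V,\qquad\mathcal D_yV\ge-2V,\qquad\mathcal D_yV_1\ge V_2-2V_1. \tag{8}$$
The two fields in $y$ satisfy $\sum_j(L_jV_1)^2\le4V_1V_{\max}$. By the chain rule,
$$\mathcal D_y\chi_M(V_1)\ge V_2-2V_1-17V_{\max}\mathbf 1[V_1>M]. \tag{9}$$

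*Part II: approximate stationarity.* Put $\beta=24p/V_2$ and $M=408pV_{\max}/V_2$. Since $\Lambda\le p/\log p$, we have $\beta\le1/16$. Tilt the density of neurons by
$$\Psi=\beta\big(\chi_M(V_1)-8V\big),\qquad\pi=\mathrm e^\Psi\rho/Z,\qquad Z=\int\mathrm e^\Psi\rho .$$
By (6) and $\tau\ge k$, we have $\int V\rho\le2p$. Jensen's inequality gives
$$\mathbb E_\pi\Psi\ge\log Z\ge-16\beta p. \tag{10}$$

Suppose for contradiction that $\mathcal I\le\exp(-16\beta p-2\beta M)$. Set $\psi=\log\rho-V$. As $\Psi\le2\beta M$, we get $\mathbb E_\pi\|\nabla\psi\|^2\le1$.

For any of the four fields $L$, let $s=L(V+\Psi)+\operatorname{div}L$. Integration by parts gives
$$\mathbb E_\pi Ls=-\mathbb E_\pi\big[s(s+L\psi)\big]\le\tfrac14\mathbb E_\pi(L\psi)^2 .$$
Sum over either pair of fields, using $\|L_1\|^2+\|L_2\|^2=p$. We obtain
$$\mathbb E_\pi\mathcal D_x(V+\Psi)\le2p,\qquad\mathbb E_\pi\mathcal D_y(V+\Psi)\le2p. \tag{11}$$

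*Part III: the contradiction.* The function $V_1$ does not depend on $x$, and $1-8\beta\ge1/2$. So (8) and the first bound in (11) give $\mathbb E_\pi V_1\le2\mathbb E_\pi V+4p$. From (10), $8\mathbb E_\pi V\le\mathbb E_\pi V_1+16p$. Together these yield $\mathbb E_\pi V\le4p$ and $\mathbb E_\pi V_1\le12p$.

Now apply (8), (9) and Markov's inequality to the second bound in (11):
$$2p\ \ge\ -8p+\beta\Big(V_2-24p-\frac{204\,pV_{\max}}M\Big)=4p-24\beta p\ \ge\ \tfrac52p .$$
This is a contradiction. Finally, $16\beta p+2\beta M\le C\Lambda/(\lambda^2\delta^4)$. ∎

**Lemma D.2 (The Norm Stays Small).** *We have $\mathcal R(\rho_t)\le6\delta n$ for all $t\ge2p\exp(C\Lambda)$.*

*Proof.* The total dissipation is at most $\mathcal F(\rho_0)\le2n/\tau\le2p$. So at some time $t_*\le2p\exp(C\Lambda)$ we have $\mathcal I\le\exp(-C\Lambda)$. By Lemma D.1, $\mathcal R<\delta n$ at that time.

Let $\mathcal I_0=\int\|\nabla\rho\|^2/\rho$. By (7) and (6),
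$$\mathcal I_0=\int\nabla\rho\cdot\nabla(\log\rho-V)-\int\rho\,\Delta V\le\tfrac12\mathcal I_0+\tfrac12\mathcal I+4\mathcal R/\tau .$$
By (4), $\int\rho\log\rho\le\mathcal I_0/2$. Hence at time $t_*$,
$$\mathcal F\le5\mathcal R/\tau+\mathcal I/2\le6\delta n/\tau,$$
where we used $n/\tau\ge\log p$. The claim follows because $\mathcal F$ is nonincreasing and $\mathcal R\le\tau\mathcal F$. ∎

**Lemma D.3 (Small Norm Generalizes).** *There is an absolute constant $C$ such that, with probability $1-o(1)$, we have $\operatorname{Err}\le C\sqrt\delta$ at every time with $\mathcal R\le6\delta n$.*

*Proof.* Let $\mathcal G$ be the class of all functions $F(e)=\operatorname{Re}\int\sigma_e\overline{u_{c(e)}}\,\rho$, where $\rho$ is any density and $u$ is any function with $\int\|u\|^2\rho\le6\delta n$ and $\int|u_c|^2\rho\le2k/\lambda$ for all $c$. This class does not depend on $S$. By (6), it contains our predictor. Define
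$$\Phi(S)=\sup_{F\in\mathcal G}\Big(p^{-2}\sum_e|F(e)-1|-n^{-1}\sum_{e\in S}|F(e)-1|\Big).$$

With independent random signs $\varepsilon_e$, symmetrization and the contraction principle give
$$\mathbb E\Phi\le\frac2n\sqrt{6\delta n}\ \mathbb E\sup\operatorname{Re}\sum_{(a,b)\in S}\varepsilon_{ab}\,\xi_a\zeta_bz_{a+b},$$
where the supremum is over complex vectors with $\|\xi\|_\infty,\|\zeta\|_\infty,\|z\|_2\le1$.

By trilinearity, passing to $1/6$-nets of the three balls costs a factor of two. The nets have at most $13^{2p}$ points each. At each point, the sum is sub-Gaussian with variance proxy $\max_c|S_c|$. The expected supremum is thus at most $C\sqrt{pk}$, and $\mathbb E\Phi\le C\sqrt\delta$.

Adding or removing one example changes $\Phi$ by at most $(1+\sqrt{2k/\lambda})/n$. The Efron–Stein inequality gives $\operatorname{Var}\Phi\le C/(\lambda p)$. So $\Phi\le C\sqrt\delta$ with probability $1-o(1)$. Finally,
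$$n^{-1}\sum_{e\in S}|F(e)-1|\le n^{-1}\sqrt{|S|\,\lambda\mathcal R}\le\sqrt{12\delta}.\qquad∎$$

Theorem 5.1 follows by choosing $\delta$ with $C\sqrt\delta\le\epsilon$.

## E Proof of Theorem 5.2 (Plateau)

We begin with a tail bound that is uniform over the weights.

**Lemma E.1.** *Let $S$ be any set of entries satisfying (5) for some $q\le1$. Let $\gamma_e$ be real weights with $\sum_{e\in S_c}\gamma_e^2\le1$ for each $c$, and let $Q(w)=\sum_c|\sum_{e\in S_c}\gamma_e\sigma_e(w)|^2$. For an absolute constant $C_1\ge1$ and all $s\ge1$,*
$$\mathbb P\big(Q>C_1(p\log p+qs^2)\big)\le\mathrm e^{-s}.$$

*Proof.* Write $Q=\|\Gamma(\xi,\zeta)\|^2$, where now $\Gamma(\xi,\zeta)_c=\sum_{(a,b)\in S_c}\gamma_{ab}\xi_a\zeta_b$. Set $\gamma_e=0$ outside $S$. Let $r_a=1+\sum_b\gamma_{ab}^2$, so that $\sum_ar_a\le2p$.

Let $M_b$ be the matrix with $(c,a)$ entry $\gamma_{ab}r_a^{-1/2}\mathbf 1[c=a+b]$. Both $\sum_bM_bM_b^\top$ and $\sum_bM_b^\top M_b$ are diagonal with entries at most one. The $\zeta_b$ are independent and symmetric. The bound for matrix Rademacher series (Tropp, 2012) therefore gives
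$$\mathbb P\Big(\Big\|\sum_b\zeta_bM_b\Big\|\ge t\Big)\le2p\,\mathrm e^{-t^2/2}.$$
We have $\Gamma(\xi,\zeta)=(\sum_b\zeta_bM_b)(\sqrt{r_a}\,\xi_a)_a$. Repeating the argument with the operands exchanged, we get a closed set $\Omega$ of measure at least $1/2$ whose points $(\xi^\circ,\zeta^\circ)$ satisfy
$$\sup_{\|\xi\|_\infty\le1}\|\Gamma(\xi,\zeta^\circ)\|^2+\sup_{\|\zeta\|_\infty\le1}\|\Gamma(\xi^\circ,\zeta)\|^2\le Cp\log p .$$

Outside an event of probability $\mathrm e^{-s}$, we can write $(\xi,\zeta)=(\xi^\circ+d,\zeta^\circ+d')$ with $(\xi^\circ,\zeta^\circ)\in\Omega$ and $\|d\|^2+\|d'\|^2\le Cs$. The entries of $d$ and $d'$ have modulus at most two, and
$$\Gamma(\xi,\zeta)=\Gamma(\xi,\zeta^\circ)+\Gamma(\xi^\circ,d')+\Gamma(d,d').$$
The first two terms have squared norm $O(p\log p)$.

For the third, form independent random sets $A$ and $B$, containing $a$ with probability $|d_a|^2/4$ and $b$ with probability $|d'_b|^2/4$. By Cauchy–Schwarz and (5),
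$$\|\Gamma(d,d')\|^2\le\sum_{(a,b)\in S}|d_a|^2|d'_b|^2=16\,\mathbb E|S\cap(A\times B)|\le2q\|d\|^2\|d'\|^2+32p.\qquad∎$$

*Proof of Theorem 5.2.* Constants may now depend on $\lambda$.

*Part I: the cap.* Put
$$\theta=\frac{2k}{\lambda^2\tau},\qquad v=C_1\theta p\log p,\qquad s_0=\frac1{100\,C_1\theta q}=\frac{\lambda^2\Lambda}{200\,C_1}.$$
Then $v\ge1$ and $v/s_0\le Ck^3\log p/\tau^2=o(1)$. By (6), at every time $V=\theta Q$ for some $Q$ as in Lemma E.1. Hence
$$\mathbb P(V>v+s/100)\le\mathrm e^{-s}\qquad(1\le s\le s_0). \tag{12}$$

Let $M=v+s_0/100$, $\tilde V=\chi_M(V)$ and $V_*=\min(V,2M)$. By (12), $\mathbb P(V_*>2v+s/50)\le\mathrm e^{-s}$ for every $s\ge1$. Integrating gives
$$\int\mathrm e^{8V_*}\le2\,\mathrm e^{16v}. \tag{13}$$

The derivative of $\Gamma(\xi,\zeta)$ in a unit direction $(x',y')$ has squared norm at most $\sum_{(a,b)\in S}(x'_a+y'_b)^2\le4k$. So $\|\nabla V\|^2\le16\theta kV$. With (7), this yields
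$$-\Delta\tilde V\le4V_*+64\theta k\le4V_*+v. \tag{14}$$

*Part II: the capped dynamics.* Let $\tilde\rho$ solve
$$\partial_t\tilde\rho=\Delta\tilde\rho-\operatorname{div}(\tilde\rho\nabla\tilde V),\qquad\tilde\rho_0=1,$$
where $\tilde V$ is still computed from the true solution $\rho_t$. Set $N=\int\tilde\rho^2$, $\nu=\tilde\rho^2/N$ and $\mathcal H=\int\nu\log\nu$.

Integration by parts, (4) and (14) give
$$\frac d{dt}\log N=-\frac2N\int\|\nabla\tilde\rho\|^2-\int\nu\,\Delta\tilde V\le-\mathcal H+4\int\nu V_*+v .$$
The entropy inequality $8\int\nu V_*\le\mathcal H+\log\int\mathrm e^{8V_*}$ and (13) bound the right side by $-\mathcal H/2+10v$. By Jensen's inequality, $\int\nu\log\tilde\rho\ge-\log\int\nu/\tilde\rho=\log N$, so $\mathcal H\ge\log N$.

It follows that $\log N\le20v$ at all times. By Cauchy–Schwarz, every event $E$ satisfies
$$\tilde\rho_t(E)\le\mathrm e^{10v}\,\mathbb P(E)^{1/2}. \tag{15}$$

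*Part III: removing the cap.* The two drifts differ only on $\{V>M\}$. By (12) and (15), this set has $\tilde\rho_t$-measure at most $\mathrm e^{-s_0/3}$. Writing $\varphi=\log(\tilde\rho/\rho)$, we have
$$\frac d{dt}\operatorname{KL}(\tilde\rho\,\|\,\rho)=\int\Big(\nabla\varphi\cdot\nabla(\tilde V-V)-\|\nabla\varphi\|^2\Big)\tilde\rho\le\frac14\int\|\nabla(\tilde V-V)\|^2\tilde\rho\le p^C\mathrm e^{-s_0/3}.$$
Since $\Lambda\ge\sqrt p$, Pinsker's inequality gives $\|\rho_t-\tilde\rho_t\|_{L^1}\le p^{-2}$ for all $t\le\mathrm e^{s_0/6}$.

*Part IV: the outputs.* Fix such a time. Let $Q'$ be the function of Lemma E.1 for the full table, with $q=1$ and weights $\gamma_e=\operatorname{sign}F(e)/\sqrt p$. Note that $Q'\le p^2$. Apply the lemma with $s=20v+4\log p$, then (15), then Part III. This gives
$$\int Q'\rho_t\le C(p\log p+v^2).$$
By Cauchy–Schwarz and (6),
$$\frac1{p^2}\sum_e|F(e)|\le\frac1{p^2}\Big(\int\|u\|^2\rho_t\Big)^{1/2}\Big(p\int Q'\rho_t\Big)^{1/2}\le C\Big(\frac{\sqrt{n\log p}}p+\frac{k^{3/2}\log p}\tau\Big)=o(1).$$
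This proves the theorem with $\kappa=\lambda^2/(1200\,C_1)$. ∎
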